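# Identification of Nonlinear Dynamic Networks from a Single Aggregate Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a dynamic network that is observed only through one scalar time series, a weighted sum of the states of its units. The units share a nonzero persistence parameter and act on each other through unknown saturating response functions. Their shocks are Gaussian with unknown covariance, and each is correlated with the shock to the aggregate. We prove that the law of the aggregate determines the entire network upstream of it, up to relabeling and units of measurement. It determines the number of units, the directed and weighted interaction matrix, every response function, and the covariance of the shocks.

The result holds for every interaction matrix. It requires no observed input, sparsity, genericity, spectral condition, or heterogeneity across units. In particular, the total of identical units determines their graph up to isomorphism, including among cospectral graphs. We show that nonlinearity, persistence, and idiosyncratic shocks are each needed. We also give a consistent semiparametric estimator, an asymptotic normality result, and a consistent test.

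## 1 Introduction

Networks shape aggregate fluctuations. Input–output linkages affect the volatility and the tails of output (Acemoglu et al., 2012, 2017), and nonlinear propagation makes aggregates depend on details of the network that a first-order approximation ignores (Baqaee and Farhi, 2019). The network is often unobserved, and its effects are difficult to separate from common shocks (Manski, 1993; Foerster et al., 2011). This raises an inverse question: how much of a network can be recovered from the fluctuations it generates?

Vallarino (2026) poses this question for a nonlinear network autoregression in which all units are observed. Working with a linearization, he argues that identification rests on dispersed eigenvalues, that similar matrices are observationally equivalent, and that symmetric networks cannot be told apart from common shocks. He also suggests that nonlinear accumulation over time turns latent structure into observable restrictions. We study that suggestion in the exact nonlinear model, with only one aggregate observed.

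For linear systems, little survives aggregation. Recovering individual ties uses unit-level panels (de Paula et al., 2025), while one or a few series yield spectral information (Granger, 1980; Mauroy and Hendrickx, 2017). Ipsen and Mikhailov (2002) reconstruct linear networks numerically from a stochastic signal and ask about nonlinear ones. When the units are identical and linear, their total has the same law on all regular graphs of a given size and degree.

The closest nonlinear results come from control theory. Albertini and Sontag (1993) show that the input–output map of a recurrent network determines its weights. Their systems are deterministic, the inputs are controlled, the activation is known, and a genericity condition distinguishes the units by their input weights. Vizuete and Hendrickx (2024) allow unknown functions, but take the graph as known and excite every node. Identification theorems for latent Markov models typically use finitely many states (Allman et al., 2009) or injectivity conditions linking the observations to the latent state (Hu and Shum, 2012). None of these results covers passive observation of one scalar generated by an unknown number of identical units with unknown responses.

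The first contribution of this paper is a complete description of observational equivalence in that setting. Under Assumptions 2.1–2.3, **two networks generate the same law for the aggregate if and only if their upstream parts coincide, up to relabeling and units of measurement** (Theorem 4.2). The competing network may have any size, any responses, and any shock covariance allowed by the assumptions. Units that reach the aggregate only through long chains are recovered with all the others. The spectrum of the interaction matrix plays no role.

The second contribution is the reduction behind this theorem. We show that the passively observed law determines the outcome of every experiment in which the network is probed with its shocks and its mean reversion switched off (Theorem 3.5). The reason is that extreme values of the aggregate saturate all responses. The hidden dynamics then reduce to a self-adjoint Gaussian operator, which can be inverted one Hermite degree at a time. In the resulting experiments, idiosyncratic shocks supply labels for otherwise identical units.

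The third contribution concerns inference. A minimum distance estimator recovers the size, the links, and the responses of the network from one long realization. With known responses it is $\sqrt T$-asymptotically normal at almost every parameter.

Several ingredients are borrowed. The use of extreme observations follows identification at infinity (Chamberlain, 1986). Iterated directional derivatives of an output are the standard tool of nonlinear observability (Hermann and Krener, 1977). Random node labels are known to increase the power of graph neural networks (Abboud et al., 2021), and repeated draws are known to separate the components of a mixture (Vandermeulen and Scott, 2019). To our knowledge, Theorems 3.5 and 4.2 are new.

Section 2 sets out the model. Section 3 reduces observational equivalence to equivalence of experiments. Section 4 proves identification. Sections 5 and 6 treat estimation and testing, and Section 7 discusses limitations.

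## 2 Nonlinear Network Model with Aggregate Observation

### 2.1 Setup

The state $z_t\in\mathbb R^n$ and the observed aggregate $y_t$ satisfy

$$z_{t+1}=\rho z_t+Af(z_t)+b+\varepsilon_{t+1},\qquad y_t=c'z_t, \tag{2.1}$$

where $f(z)=(f_1(z_1),\dots,f_n(z_n))'$ and $c\ne0$. This is the law of motion of Vallarino (2026), with $\rho=1-\delta$, an intercept, and aggregate shocks included in $\varepsilon_t$. A *system* is a list $(n,\rho,A,f,b,\Omega,c)$, where $\Omega=\operatorname{Var}(\varepsilon_t)$. All its entries are unknown.

Put $a=A'c$. Unit $j$ is *upstream* if there is a chain $j_0,\dots,j_k=j$, with $k\ge0$, such that

$$a_{j_0}A_{j_0j_1}\cdots A_{j_{k-1}j_k}\ne0. \tag{2.2}$$

The responses of the other units enter neither the equation for $y_t$ nor the equation of any upstream unit. They therefore cannot be identified.

### 2.2 Regularity conditions

The following conditions are maintained unless stated otherwise. Throughout, $C$ denotes a positive constant that may change from line to line.

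**Assumption 2.1 (Saturation).** Each $f_j$ is continuous and has finite limits $f_j(-\infty)\ne f_j(+\infty)$. For some $\kappa_0>0$, $|f_j(\pm u)-f_j(\pm\infty)|\le Ce^{-\kappa_0u}$ for all $u\ge0$.

**Assumption 2.2 (Shocks and persistence).** The shocks are independent of the past and distributed as $N(0,\Omega)$, with $\Omega$ positive definite. Moreover $0<|\rho|<1$, and $\{z_t\}$ is stationary.

**Assumption 2.3 (Exposure).** $(\Omega c)_j\ne0$ for every upstream unit $j$.

Responses need not be monotone or smooth, and the size of $A$ is unrestricted. The chain is Feller, has bounded second moments from any starting point, and has a positive transition density. It therefore has a unique stationary law, which is ergodic, and

$$z_t=\sum_{k\ge0}\rho^k\big(Af(z_{t-k-1})+b+\varepsilon_{t-k}\big). \tag{2.3}$$

### 2.3 Normal form

The origin and scale of a latent state or a response are conventions, which we now fix. Let $e_t=c'\varepsilon_t$, $\sigma^2=c'\Omega c$, and $v=\Omega c/\sigma^2$. For each upstream unit, divide $z_j$ by $v_j$. Apply an affine map to its response so that $f_j(-\infty)=0$ and $f_j(+\infty)=1$, adjusting coefficients and intercepts. Then shift each upstream state so that its intercept vanishes.

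Dropping the other units and reusing the notation, we obtain

$$y_{t+1}=\rho y_t+b_0+a'f(z_t)+e_{t+1},\qquad z_{t+1}=\rho z_t+Af(z_t)+\varepsilon_{t+1}, \tag{2.4}$$

with $\operatorname{Cov}(\varepsilon_{jt},e_t)=\sigma^2$ for every $j$. We call $(\rho,\sigma^2,b_0,n,a,A,f,\Omega)$ in (2.4) the *normal form*. Here $n\ge0$ counts the upstream units.

The residual $\eta_t=\varepsilon_t-e_t\mathbf 1$ is independent of $e_t$. Define

$$N=\frac{A-\mathbf 1a'}{\rho},\qquad \Sigma=\frac{\operatorname{Var}(\eta_t)}{1-\rho^2},\qquad E=\operatorname{range}\Sigma,$$

and let $\gamma$ be the centered Gaussian law on $E$ with covariance $\Sigma$. With $\bar y_t=y_t-b_0/(1-\rho)$ and $w_t=z_t-\bar y_t\mathbf 1$,

$$w_{t+1}=\rho\,[\,w_t+Nf(\bar y_t\mathbf 1+w_t)\,]+\eta_{t+1}. \tag{2.5}$$

**Lemma 2.4.** *The space $E$ contains the columns of $N$ and a vector with distinct coordinates. Every unit $j$ ends a chain with $a_{j_0}N_{j_0j_1}\cdots N_{j_{k-1}j_k}\ne0$. The normal form determines the law of $\{y_t\}$.*

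*Proof.* If $u\perp E$, then $u'\varepsilon_t=(u'\mathbf 1)e_t$ almost surely. The shocks of the full system are linearly independent. Hence, in the rescaled coordinates, $u$ padded with zeros equals $(u'\mathbf 1)c$. It follows that $u'A=(u'\mathbf 1)a'$, so $u'N=0$. It also follows that $u'\mathbf 1=0$ forces $u=0$. Thus $E$ lies in none of the hyperplanes $\{w_i=w_j\}$, and so it is not contained in their union.

A shortest chain (2.2) has $a_{j_l}=0$ for $l\ge1$, so $N_{j_{l-1}j_l}=A_{j_{l-1}j_l}/\rho\neq0$ along it.

Finally, iterating (2.5) shows that $w_t\in E$. The chain $(\bar y_t,w_t)$ has a positive transition density on $\mathbb R\times E$, so its stationary law is unique. ∎

### 2.4 Examples

First, let $z_j$ measure the distress of a bank and $f_j$ the resulting loss rate on its liabilities. Logistic, probit, and clipped linear responses all satisfy Assumption 2.1.

Second, let $z_j$ be sectoral activity and $f_j$ a supply response with a floor and a capacity ceiling. If $c$ is positive and $\Omega$ has nonnegative entries, Assumption 2.3 holds automatically. This covers independent shocks, with or without a common shock.

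Third, $y_t$ may be the state of a single unit. Assumption 2.3 then holds if the shocks consist of independent components plus a common factor with nonzero loadings.

## 3 Observational Equivalence

### 3.1 Distribution of the observed process

**Definition 3.1.** Two systems are *observationally equivalent* if they give the same law to $\{y_t\}$.

**Lemma 3.2.** *The law of $\{y_t\}$ determines $\rho$, $\sigma^2$, and $b_0$.*

*Proof.* Let $Y_t=\sum_k\rho^ke_{t-k}$ and $G_t=\sum_k\rho^k\eta_{t-k}$. These Gaussian processes are independent. By (2.4), $y_t-Y_t$ and $z_t-Y_t\mathbf 1-G_t$ are bounded. For any finitely supported $(\alpha_t)$, therefore,

$$\lim_{s\to\infty}\frac{2}{s^2}\log\mathbb E\exp\Big(s\sum_t\alpha_ty_t\Big)=\operatorname{Var}\Big(\sum_t\alpha_tY_t\Big). \tag{3.1}$$

This gives the autocovariances $\sigma^2\rho^{|k|}/(1-\rho^2)$, and hence $\rho$ and $\sigma^2$. Next,

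$$\mathbb P\big(|G_0|>s/2\mid y_0<-s\big)\le\mathbb P(|G_0|>s/2)\,\frac{\mathbb P(Y_0<-s+C)}{\mathbb P(Y_0<-s-C)}\le Ce^{Cs-s^2/C}\to0 .$$

So $f(z_0)\to0$ in conditional probability, and $\mathbb E[y_1-\rho y_0\mid y_0<-s]\to b_0$. ∎

For the rest of this section, fix two observationally equivalent systems in normal form, and mark the second with tildes. By Lemma 3.2, a common change of origin and scale lets us take $b_0=0$ and $\sigma=1$.

### 3.2 Operator representation

We treat both systems at once. Let $X=E\sqcup\tilde E$ be the disjoint union, and let $L^2=L^2(X,\gamma+\tilde\gamma)$. A formula on $X$ is read with the first system's parameters on $E$ and the second's on $\tilde E$. Write $C_b$ for the bounded continuous functions on $X$. Call $g\in L^2$ *balanced* if $\int_Eg\,d\gamma=\int_{\tilde E}g\,d\tilde\gamma$.

For $x\in\mathbb R$, $|r|\le1$, and $G\sim\gamma$, define

$$\begin{aligned}h_x(w)&=a'f(x\mathbf 1+w),\\ S_xg(w)&=g\big(w+Nf(x\mathbf 1+w)\big),\\ P_rg(w)&=\mathbb E\,g\big(rw+\sqrt{1-r^2}\,G\big).\end{aligned}$$

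For a finite path $\mathbf x=(x_0,\dots,x_k)$, define $g_{\mathbf x}\in C_b$ by $g_{x_0}=1$ and

$$g_{x_0,\dots,x_k}=\exp\big\{(x_1-\rho x_0)h_{x_0}-\tfrac12h_{x_0}^2\big\}\;S_{x_0}P_\rho\, g_{x_1,\dots,x_k}. \tag{3.2}$$

Let $\phi$ be the standard normal density. By (2.4) and (2.5), the density of $(y_1,\dots,y_k)$ given $(y_0,w_0)=(x_0,w)$ is $g_{\mathbf x}(w)\prod_{i<k}\phi(x_{i+1}-\rho x_i)$.

Let $V$ be the closed span in $L^2$ of all the $g_{\mathbf x}$.

**Lemma 3.3.** *Every element of $V$ is balanced. There is $\kappa>0$ such that, for every path $\mathbf x$,*

$$\|g_{-s,\mathbf x}-P_\rho g_{\mathbf x}\|_{L^2}=O(e^{-\kappa s})\quad\text{as }s\to\infty. \tag{3.3}$$

*In particular, $P_\rho V\subset V$.*

*Proof.* Let $\nu$ and $\tilde\nu$ be the conditional laws of $w_0$ given $y_0=x_0$. By Fubini's theorem and continuity in $x_1,\dots,x_k$, we can fix $x_0$ so that

$$\int g_{x_0,\dots,x_k}\,d\nu=\int g_{x_0,\dots,x_k}\,d\tilde\nu\quad\text{for all }k,\ x_1,\dots,x_k. \tag{3.4}$$

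Since $w_0$ is Gaussian plus bounded, we can also require that $e^{\epsilon|w|^2}$ be integrable under both laws for some $\epsilon>0$.

Consider the path $(x_0,-s,\dots,-s,\mathbf x)$ with $k=\lfloor\sqrt s\rfloor$ copies of $-s$. Let $\mathbb Q$ be the law of (2.5) when $w_0\sim\nu$ and $\bar y$ is held on this path. Let $\ell_i$ be the exponential factor in (3.2) at date $i$. Then

$$\frac{\int g_{x_0,-s,\dots,-s,\mathbf x}\,d\nu}{\int g_{x_0,-s}\,d\nu}=\frac{\mathbb E_{\mathbb Q}[\ell_0\ell_1\cdots\ell_k\,g_{\mathbf x}(w_{k+1})]}{\mathbb E_{\mathbb Q}[\ell_0]}. \tag{3.5}$$

Each $\ell_i$ lies in $[e^{-Cs},e^{Cs}]$. The event $B=\{\max_{i\le k}|w_i|\le s/2\}$ satisfies $\mathbb Q(B^c)\le Cke^{-s^2/C}$, so $B^c$ contributes $o(1)$ to (3.5).

On $B$, the responses at dates $1,\dots,k$ are $O(e^{-\kappa_0s/2})$. Hence, uniformly on $B$,

$$\ell_1\cdots\ell_k=1+o(1),\qquad w_{k+1}=\sum_{i=1}^k\rho^{k-i}\eta_{i+1}+o(1).$$

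The sum is independent of $\ell_0$ and converges in law to $\gamma$. Thus (3.5) tends to $\int g_{\mathbf x}\,d\gamma$. The same holds in the second system, and (3.4) shows that $g_{\mathbf x}$ is balanced.

For (3.3), note that $P_\rho g_{\mathbf x}$ is bounded and Lipschitz. On $\{|w|\le s/2\}$, the difference in (3.3) is therefore $O(se^{-\kappa_0s/2})$. The complement has measure $O(e^{-s^2/C})$, and the difference there is $O(e^{Cs})$. Take $\kappa=\kappa_0/3$, with $\kappa_0$ common to both systems. ∎

### 3.3 Spectral invariance

The spectrum that matters for our argument is that of $P_r$. We use Mehler's formula (Janson, 1997, Chapter 4). The space $L^2$ is the orthogonal sum of the spaces $\mathcal H_k$ of Hermite polynomials of degree $k$ on the two components, and $P_r$ acts on $\mathcal H_k$ as multiplication by $r^k$. For $|r|<1$, in standardized coordinates, the Cauchy–Schwarz inequality applied to Mehler's kernel gives

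$$|P_rg(w)|^2\le C_r\,\|g\|_{L^2}^2\exp\Big(\frac{r^2}{1+r^2}|w|^2\Big). \tag{3.6}$$

A *move* is an operator $Sg(w)=\omega(w)\,g(w+d(w))$, where $\omega$ and $d$ are bounded and Borel, and $d(w)$ lies in the same component as $w$. Since $r^2/(1+r^2)<1/2$, inequality (3.6) shows that $SP_r$ is bounded on $L^2$ whenever $|r|<1$.

**Lemma 3.4 (Removing Gaussian smoothing).** *Let $W\subset L^2$ be a closed subspace in which $W\cap C_b$ is dense. Suppose $P_{r_0}W\subset W$ for some $0<|r_0|<1$. Then the polynomials in $W$ form a dense subspace $W^\circ$, and $P_rW\subset W$ for all $|r|\le1$. Also $P_rW^\circ=W^\circ$ for $r\ne0$. For a move $S$, the following are equivalent:*

$$\text{(i) } SP_{r_0}W\subset W;\qquad\text{(ii) } SW^\circ\subset W;\qquad\text{(iii) } S(W\cap C_b)\subset W.$$

*Proof.* The operator $P_{r_0}$ is self-adjoint, so its spectral projections preserve $W$. The numbers $r_0^k$ are distinct, so $W=\bigoplus_k(W\cap\mathcal H_k)$. This gives the first assertions and shows that (i) implies (ii).

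Under (ii), density and boundedness give $SP_rW\subset W$ for $0<r<1$. If $g\in W\cap C_b$, then $SP_rg\to Sg$ pointwise and boundedly as $r\uparrow1$. This proves (iii).

Finally, $P_{r_0}$ preserves $W\cap C_b$, so (iii) implies (i) by density. ∎

### 3.4 Implications

An *experiment* starts from a hidden state $w\sim\gamma$ and applies a predetermined finite sequence of operations of two kinds.

- A *probe at $x$* reports the reading $h_x(w)$, and then replaces $w$ by $w+Nf(x\mathbf 1+w)$.
- A *refresh with parameter $r\in[0,1]$* replaces $w$ by $rw+\sqrt{1-r^2}\,G$, with an independent $G\sim\gamma$.

Probes involve no shocks and no mean reversion.

**Theorem 3.5 (Observation determines experiments).** *In every experiment, two observationally equivalent systems give the same joint law to the readings.*

*Proof.* Fix $x$ and write $h=h_x$. Let $\mathsf I(u)$ be the statement that

$$\psi(h)S_xP_\rho V\subset V \tag{3.7}$$

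for every bounded Borel $\psi$ vanishing on $[u,\infty)$. It holds trivially for $u\le\inf h$. We show that $\mathsf I(u)$ implies $\mathsf I(u+\kappa)$.

Put $\omega(h)=\exp(-\rho xh-h^2/2)$. By (3.2), for every path $\mathbf x$,

$$g_{x,-s,\mathbf x}=e^{-sh}\omega(h)\,S_xP_\rho\,g_{-s,\mathbf x}\in V .$$

By $\mathsf I(u)$, the part of this function on $\{h<u\}$ lies in $V$. Hence so does the part on $\{h\ge u\}$.

Take $\zeta\perp V$, and define a finite signed measure with compact support by

$$\mu(B)=\big\langle\zeta,\ 1\{h\in B\}\,\omega(h)\,S_xP_\rho(P_\rho g_{\mathbf x})\big\rangle,\qquad B\subset[u,\infty).$$

Pair $\zeta$ with the part of $g_{x,-s,\mathbf x}$ on $\{h\ge u\}$. By (3.3) and the boundedness of $S_xP_\rho$,

$$\hat\mu(s):=\int e^{-s\xi}\mu(d\xi)=O\big(e^{-(u+\kappa)s}\big).$$

We now use the inversion device of Phragmén (1904). For $u'<u+\kappa$,

$$\int\Big[1-\exp\big(-e^{s(u'-\xi)}\big)\Big]\mu(d\xi)=\sum_{k\ge1}\frac{(-1)^{k-1}}{k!}e^{ksu'}\hat\mu(ks)\longrightarrow0\quad\text{as }s\to\infty.$$

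The left side tends to $\mu([u,u'))$ whenever $u'$ is not an atom. So $\mu$ vanishes on $[u,u+\kappa)$.

Now $\zeta\perp V$ was arbitrary, and $\omega(h)$ is bounded away from zero. Therefore $\psi(h)S_xP_\rho(P_\rho g_{\mathbf x})\in V$ for every bounded Borel $\psi$ vanishing outside $[u,u+\kappa)$. By Lemma 3.4, the functions $P_\rho g_{\mathbf x}$ span a dense subspace of $V$. This proves $\mathsf I(u+\kappa)$.

Since $h$ is bounded, finitely many steps give (3.7) for all bounded Borel $\psi$. By Lemma 3.4, the operators $P_r$ and $\psi(h_x)S_x$, with $\psi$ continuous, preserve $V\cap C_b$. Any product of them applied to $1$ is therefore balanced. The integrals of such products are exactly the expectations of products of continuous functions of the readings, and these determine the joint law. ∎

## 4 Identification

### 4.1 Non-identification at the boundary of the model

We first show that three features of the model cannot be dropped.

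**Proposition 4.1.** *Let $c=\mathbf 1$ and $b=0$. Let all units have the same response $f$, and let $A=\beta\Pi$ for a permutation matrix $\Pi$. The law of $\{y_t\}$ does not depend on $\Pi$ in each of the following cases.*

1. *No nonlinearity: $f(u)=u$, $\Omega=I$, and $|\rho|+|\beta|<1$.*
2. *No persistence: $\rho=0$, $\Omega=I$, and $f$ satisfies Assumption 2.1.*
3. *No idiosyncratic shocks: $\Omega=\mathbf 1\mathbf 1'$ and $|\rho|+|\beta|\operatorname{Lip}(f)<1$.*

*Proof.* In case 1, $y_{t+1}=(\rho+\beta)y_t+e_{t+1}$. In case 2, the coordinates of $\Pi^{-t}z_t$ are independent stationary copies of one scalar chain, and their sum is $y_t$. In case 3, contraction gives a unique stationary solution. In that solution all units coincide, and they follow a scalar equation that does not involve $\Pi$. ∎

In each case, a ring cannot be distinguished from $n$ isolated units with self-loops.

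### 4.2 Identification up to relabeling

**Theorem 4.2 (Identification from one aggregate).** *Two systems satisfying Assumptions 2.1–2.3 are observationally equivalent if and only if their normal forms $(\rho,\sigma^2,b_0,n,a,A,f,\Omega)$ coincide after a permutation of the units.*

Sufficiency is contained in Lemma 2.4. Sections 4.3–4.6 prove necessity. We keep the two systems of Section 3 and assume without loss of generality that $n\ge\tilde n$. If $n=0$, Lemma 3.2 suffices, so let $n\ge1$.

### 4.3 Measurement at large scale

Let $\mathcal D$ be the space of smooth functions $\chi:\mathbb R\to\mathbb R$ that vanish near $-\infty$ and are constant near $+\infty$. It is spanned by the distribution functions it contains. On $\mathbb R^n\sqcup\mathbb R^{\tilde n}$, define

$$H_\chi(u)=\sum_ja_j\chi(u_j),\qquad D_\chi F(u)=\sum_{i,j}N_{ij}\,\chi(u_j)\,\partial_iF(u).$$

Let $\mathcal F$ be the span of all functions $D_{\chi_k}\cdots D_{\chi_1}H_{\chi_0}$, with $k\geq0$ and $\chi_0,\dots,\chi_k\in\mathcal D$. Each member of $\mathcal F$ is a polynomial in terms $\chi(u_j)$ with $\chi\in\mathcal D$. It is bounded with bounded derivatives, and it extends continuously to the compact space

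$$\bar X=[-\infty,\infty]^n\sqcup[-\infty,\infty]^{\tilde n}.$$

**Lemma 4.3.** *Let $F_1,\dots,F_l\in\mathcal F$ and $\epsilon>0$. For all large $L$, there are a finite sequence of probes and linear functions $\hat F_1,\dots,\hat F_l$ of its readings with the following property. From every initial state $w$ of either system, $|\hat F_i-F_i(w/L)|\le\epsilon$ for all $i$, and the final state is within $\epsilon L$ of $w$.*

*Proof.* Call $F\in\mathcal F$ readable if the assertion holds for $F$ alone, for every $\epsilon$. Members of $\mathcal F$ are Lipschitz, so finitely many readable functions can be read one after another with smaller tolerances. Their linear combinations are then readable too. It suffices to show, for a distribution function $\chi\in\mathcal D$, that $H_\chi$ is readable and that $D_\chi$ preserves readability.

Let $J=\lfloor L^{1/3}\rfloor$, and choose $q_k$ with $\chi(q_k)=k/(J+1)$ for $k=1,\dots,J$. A *sweep* consists of the probes at $-Lq_1,\dots,-Lq_J$. The levels $Lq_k$ are at least $L^{2/3}/C$ apart, while the state moves by at most $CJ$ during a sweep.

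If the sweep starts at $w$, the response of unit $j$ at probe $k$ is thus within $Ce^{-L^{2/3}/C}$ of $1\{w_j>Lq_k\}$, except at no more than two probes. The responses of unit $j$ therefore sum to

$$J\chi(w_j/L)+O(1),$$

uniformly in $w$. The average reading is $H_\chi(w/L)+O(1/J)$, so $H_\chi$ is readable.

A sweep changes the scaled state $u=w/L$ by $(J/L)[N\chi(u)+O(1/J)]$, where $\chi$ acts coordinatewise. For fixed $\tau\in(0,1)$ and large $L$, a run of $\lfloor\tau L/J\rfloor$ sweeps thus takes $u$ to $u+\tau N\chi(u)+O(\tau^2)$.

If $F$ is readable, read it with tolerance $\tau^2$ before and after this run. The difference of the two values, divided by $\tau$, is $D_\chi F(u)+O(\tau)$. The total displacement is $O(\tau L)$. The constants do not depend on $u$, $\tau$, or $L$, so $D_\chi F$ is readable. ∎

### 4.4 Recovering the interaction matrix

By Lemma 2.4, we can fix $m\in E$ with distinct coordinates. Label the first system so that $m_1<\dots<m_n$. A point $m^*\in\bar X$, in either component, is a *twin* of $m$ if $F(m^*)=F(m)$ for all $F\in\mathcal F$.

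**Lemma 4.4.** *Let $m^*$ be a twin of $m$, and let $(n^*,a^*,N^*)$ be the parameters of its system. Then $n^*=n$, and $m^*$ is a rearrangement of $m$. When that system is relabeled so that $m^*=m$, we have $a^*=a$ and $N^*=N$.*

*Proof.* Let $B_j=\{i:m_i^*=m_j\}$. Choose $\alpha_j\in\mathcal D$ equal to one near $m_j$, with compact support containing no other coordinate value of $m$ or $m^*$. Put $\beta_j(\xi)=(\xi-m_j)\alpha_j(\xi)$.

Near $m^*$, induction on $k$ gives

$$D_{\beta_{j_k}}\cdots D_{\beta_{j_1}}H_{\beta_{j_0}}(u)=\sum_{i_0\in B_{j_0},\dots,i_k\in B_{j_k}}a^*_{i_0}N^*_{i_0i_1}\cdots N^*_{i_{k-1}i_k}\,(u_{i_k}-m_{j_k}).$$

Using $\alpha_{j_k}$ in place of $\beta_{j_k}$ at the last step removes the final factor. The same computation applies near $m$. Since the two points are twins,

$$a_{j_0}N_{j_0j_1}\cdots N_{j_{k-1}j_k}=\sum_{i_0\in B_{j_0},\dots,i_k\in B_{j_k}}a^*_{i_0}N^*_{i_0i_1}\cdots N^*_{i_{k-1}i_k} \tag{4.1}$$

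for every sequence $j_0,\dots,j_k$.

By Lemma 2.4, each $j$ ends a sequence for which the left side is nonzero. Hence the $n$ disjoint sets $B_j$ are nonempty. Because $n^*\le n$, they are singletons and exhaust the units.

After relabeling, the case $k=0$ of (4.1) gives $a^*=a$. Extending a nonzero chain ending at $j$ by one step to $i$, and dividing, gives $N^*_{ji}=N_{ji}$. ∎

### 4.5 Addressing individual units

Write $N_j$ for the $j$th column of $N$, and put $d_j=\sum_{i>j}N_i$. A *labeled experiment* starts from $w\sim\gamma$ and uses refreshes and *labeled probes*. The labeled probe $(j,x)$ reports $a_jf_j(x+w_j)$, and then replaces $w$ by

$$w+N_jf_j(x+w_j)+d_j.$$

**Proposition 4.5.** *We have $\tilde n=n$. The two systems can be relabeled so that $\tilde a=a$, $\tilde N=N$, and every labeled experiment has the same law of readings in both.*

*Proof.* *Step 1: conditioning.* By Lemma 4.4, the set $Z$ of twins is finite and its points have finite coordinates. Fix $\epsilon>0$. By compactness of $\bar X$, there are $F_1,\dots,F_l\in\mathcal F$ and $\epsilon'\in(0,\epsilon)$ such that

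$$\max_i|F_i(u)-F_i(m)|\le3\epsilon'$$

forces $u$ to be within $\epsilon$ of a twin in its own component.

For large $L$, read these functions with tolerance $\epsilon'$, as in Lemma 4.3. Consider the event

$$\mathcal E=\big\{\max_i|\hat F_i-F_i(m)|\le2\epsilon'\big\}.$$

It has positive probability in the first system, because $\gamma$ charges every neighborhood of $Lm$ in $E$. By Theorem 3.5, it has the same probability in the second system. On $\mathcal E$, the final state divided by $L$ is within $2\epsilon$ of a twin. So the second system contains a twin, and $\tilde n=n$.

Let $\epsilon\to0$ and $L\to\infty$. Along a subsequence, the conditional laws of the scaled final state given $\mathcal E$ converge to probability laws $p$ and $\tilde p$ on the twins in $E$ and $\tilde E$.

Fix $\theta>0$. After the probes, apply a refresh with $r=\theta/L$, followed by any fixed sequence of operations. By Theorem 3.5, the later readings have the same conditional law given $\mathcal E$ in both systems. They are continuous functions of the state after this refresh and of the later refresh variables. Passing to the limit, we find that the two systems give the same law of readings when started from

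$$\theta u+G\ \ (u\sim p,\ G\sim\gamma)\qquad\text{and}\qquad\theta\tilde u+\tilde G\ \ (\tilde u\sim\tilde p,\ \tilde G\sim\tilde\gamma), \tag{4.2}$$

with independent summands.

*Step 2: separating the units.* For each twin $u$, relabel its system so that $u=m$. By Lemma 4.4, all these relabeled systems have the same $a$ and $N$.

Write the current state as $\theta'm+w$, where $\theta'$ is $\theta$ times the product of the refresh parameters used since (4.2). Assume for now that these parameters are positive. Replace each labeled probe $(j,x)$ by the ordinary probe at $x-\theta'm_j$. This choice does not depend on the twin.

Unit $i$ then responds with $f_i(x+w_i+\theta'(m_i-m_j))$. As $\theta\to\infty$, this tends to $1$ for $i>j$ and to $0$ for $i<j$. By induction over the operations, $w$ converges pathwise to the state of the labeled experiment. So do the readings, after subtracting the known constants $\sum_{i>j}a_i$. Zero refresh parameters are covered by a further limit.

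A *program* $\mathcal P$ is a labeled experiment together with a bounded continuous function of its readings. Let $\Lambda_u(\mathcal P)$ be the expectation of this function in the system labeled by $u$. From (4.2),

$$\sum_up(u)\Lambda_u=\sum_{\tilde u}\tilde p(\tilde u)\Lambda_{\tilde u}. \tag{4.3}$$

*Step 3: removing the mixture.* Multiply two programs by running them in succession, with a refresh $r=0$ between them, and multiplying their functions. Programs form a semigroup under this product. Each $\Lambda_u$ is multiplicative and not identically zero. By Dedekind's lemma, distinct nonzero multiplicative functions on a semigroup are linearly independent. Since $p$ and $\tilde p$ are probability laws, (4.3) forces $\Lambda_u=\Lambda_{\tilde u}$ for some twin $u$ in the first system and some twin $\tilde u$ in the second. These give the required labelings. ∎

### 4.6 Recovering responses and shocks

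*Proof of Theorem 4.2.* Use the labelings of Proposition 4.5, and allow complex scalars. On $X=E\sqcup\tilde E$, define

$$\varphi_{j,x}(w)=f_j(x+w_j),\qquad S_{j,x}g(w)=g\big(w+N_j\varphi_{j,x}(w)+d_j\big).$$

Let $W$ be the closed span of all products of the operators $P_r$ and $\psi(a_j\varphi_{j,x})S_{j,x}$ applied to $1$, where $0\le r\le1$ and $\psi$ is continuous. By Proposition 4.5, every element of $W$ is balanced.

Lemma 3.4 applies to $W$ with $r_0=1/2$. Call a move *admissible* if it satisfies the equivalent conditions of that lemma. The moves $\psi(a_j\varphi_{j,x})S_{j,x}$ satisfy condition (i), so they are admissible. In particular, so is $S_{j,x}$.

*Step 1: translations.* Write $U_dg=g(\cdot+d)$. Letting $x\to\mp\infty$ in condition (iii) for $S_{j,x}$ shows that $U_{d_j}$ and $U_{d_j+N_j}$ are admissible.

If $U_d$ is admissible and $g\in W^\circ$, then $U_{kd}g\in W$ for every positive integer $k$. This expression is a polynomial in $k$, so it lies in $W$ for every real $k$. By composition, translation by any vector in the column space of $N$ is admissible.

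*Step 2: undoing a probe.* Call unit $j$ *accessible* if $\psi(\varphi_{j,x})S_{j,x}$ is admissible for all $x$ and all continuous $\psi$. Every unit with $a_j\ne0$ is accessible. We claim that an accessible unit satisfies

$$\varphi_{j,x}W\subset W\quad\text{for all }x. \tag{4.4}$$

Take a finite continuous partition of unity $(\psi_l)$ on the range of $\varphi_{j,x}$, with $\psi_l$ supported within $\epsilon$ of a point $\xi_l$. For $g\in W\cap C_b$, the space $W$ contains

$$\sum_l\xi_l\,\psi_l(\varphi_{j,x})\,S_{j,x}U_{-d_j-\xi_lN_j}\,g=\sum_l\xi_l\,\psi_l(\varphi_{j,x})\,g\big(\cdot+(\varphi_{j,x}-\xi_l)N_j\big).$$

As $\epsilon\to0$, this converges pointwise and boundedly to $\varphi_{j,x}g$. Density gives (4.4).

*Step 3: moving upstream.* Define

$$Q_j(w)=\lim_{R\to\infty}\Big(\int_{-R}^R\varphi_{j,x}(w)\,dx-R\Big).$$

This equals $w_j+\mu_j$ on $E$, where $\mu_j=\int(f_j-1_{(0,\infty)})$, and it equals $w_j+\tilde\mu_j$ on $\tilde E$.

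Suppose $j$ is accessible. By Riemann approximation, $Q_j$ is a pointwise limit of real linear combinations of $1$ and the $\varphi_{j,x}$. By (4.4) and the Weierstrass theorem, multiplication by any continuous function of such a combination preserves $W$. Dominated convergence then gives

$$\psi(Q_j)W\subset W\quad\text{for all bounded continuous }\psi. \tag{4.5}$$

Consequently, for every unit $k$ and every real $\lambda$, the move

$$e^{-\mathrm i\lambda Q_j}\,S_{k,x}\,e^{\mathrm i\lambda Q_j}=e^{\mathrm i\lambda(d_k)_j}\;e^{\mathrm i\lambda N_{jk}\varphi_{k,x}}\,S_{k,x}$$

is admissible. Trigonometric polynomials are dense in the continuous functions on a compact interval. So $k$ is accessible whenever $N_{jk}\ne0$. By Lemma 2.4, every unit is accessible.

*Step 4: conclusion.* By (4.4) and (4.5), any finite product of the $\varphi_{j,x}$ and of bounded continuous functions of the $Q_j$ lies in $W$, and so is balanced. These variables therefore have the same joint law under $\gamma$ and $\tilde\gamma$.

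The law of $(Q_1,\dots,Q_n)$ gives $\mu_j=\tilde\mu_j$ for all $j$ and $\Sigma=\tilde\Sigma$. The identity $\varphi_{j,x}=f_j(x+Q_j-\mu_j)$ holds under $\gamma$. It therefore holds almost surely under $\tilde\gamma$ with the same function $f_j$, which means that $\tilde f_j(x+w_j)=f_j(x+w_j)$ for almost every $w\in\tilde E$. By continuity at $w=0$, $\tilde f_j=f_j$.

Finally, $A=\rho N+\mathbf 1a'$ and $\Omega=(1-\rho^2)\Sigma+\sigma^2\mathbf 1\mathbf 1'$ agree in the two systems. ∎

### 4.7 Consequences

When the aggregate is a total, no scale ambiguity remains. Call a system *standard* if $c=\mathbf 1$, $b=0$, $\Omega\mathbf 1$ has positive entries, every unit is upstream, and every response has limits $0$ at $-\infty$ and $1$ at $+\infty$.

**Corollary 4.6.** *Among standard systems, the law of the total determines $(n,\rho,A,f,\Omega)$ up to a permutation of the units.*

*Proof.* Passing to the normal form only divides $z_j$ by $v_j>0$. Let $\Omega^\circ$ be the covariance of the rescaled shocks. Since $e_t=\sum_jv_j(\varepsilon_{jt}/v_j)$, we have $\Omega^\circ v=\sigma^2\mathbf 1$. So the normal form determines $v$, and the rescaling can be undone. ∎

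**Corollary 4.7 (A complete graph invariant).** *Fix $\rho$, $\beta\ne0$, $\omega>0$, $\tau\ge0$, and a common response with limits $0$ and $1$. For a finite graph without isolated vertices, let $A$ be $\beta$ times its adjacency matrix, $b=0$, and $\Omega=\omega^2I+\tau^2\mathbf 1\mathbf 1'$. Two such graphs give the same law to $\{\sum_jz_{jt}\}$ if and only if they are isomorphic.*

*Proof.* These systems are standard. ∎

For example, the Shrikhande graph and the $4\times4$ rook's graph are non-isomorphic and regular, and both have spectrum $6,\,2^{(6)},\,(-2)^{(9)}$. Their adjacency matrices are similar, yet their totals have different laws. The equivalence of similar matrices stated in Vallarino (2026, Proposition 3.3) therefore fails in the nonlinear model. The complete and star networks, which that paper treats as degenerate, are identified as well.

**Corollary 4.8 (Networks versus common shocks).** *The process $\{y_t\}$ is Gaussian if and only if $A'c=0$.*

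*Proof.* If $A'c=0$, then $\{y_t\}$ is a Gaussian AR(1) process. Conversely, if $\{y_t\}$ is Gaussian, (3.1) shows that it is AR(1). It is then equivalent to a system with no upstream units, and Theorem 4.2 gives $A'c=0$. ∎

Thus no linear Gaussian factor model, of any dimension, reproduces an aggregate on which the network acts.

Theorem 4.2 also survives independent i.i.d. Gaussian measurement error of unknown variance in $y_t$. Lags one and two in (3.1) give $\rho$ and $\sigma^2$, and lag zero then gives the error variance. Dividing characteristic functions recovers the law of $\{y_t\}$.

## 5 Semiparametric Estimation

### 5.1 Moment conditions

Let $\psi_1,\psi_2,\dots$ enumerate the sines and cosines of all finite rational linear combinations of $y_1,y_2,\dots$, arranged so that $\psi_l$ depends only on $y_1,\dots,y_l$. For a system $\vartheta$, define elements of $\ell^2$ by

$$M_l(\vartheta)=e^{-l^2}\,\mathbb E_\vartheta\psi_l,\qquad \hat M_l=\frac{e^{-l^2}}{T}\sum_{t=0}^{T-l}\psi_l(y_{t+1},\dots,y_{t+l}), \tag{5.1}$$

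where empty sums are zero. The vector $M(\vartheta)$ determines the law of $\{y_t\}$.

We use the uniform norm for responses and the Euclidean norm for the other parameters. Systems of different sizes lie in separate components.

**Lemma 5.1.** *(a) $M$ is continuous. (b) Under any system $\vartheta_0$, $\hat M\to M(\vartheta_0)$ almost surely, and $\sqrt T(\hat M-M(\vartheta_0))$ converges in law to a centered Gaussian element of $\ell^2$. (c) With the other parameters fixed, $M$ is real analytic in $(\rho,A,\Omega)$.*

*Proof.* (a) Along a convergent sequence of systems, the stationary laws are tight by (2.3). Every limit point is stationary for the limiting system, and so equals its unique stationary law.

(b) Almost sure convergence follows from the ergodic theorem. Let $\gamma_0=N(0,\Omega_0/(1-\rho_0^2))$, and let $K$ be the transition operator of $\{z_t\}$ on $L^2(\gamma_0)$. Its kernel is Mehler's kernel times a factor $\exp O(1+|z|+|z'|)$. It is therefore strictly positive and square integrable.

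Jentzsch's theorem (Schaefer, 1974, Section V.6) states that the spectral radius of such an operator is an algebraically simple eigenvalue with positive left and right eigenfunctions, and that the rest of the spectrum lies in a smaller disc. Since $K1=1$, the radius is one and the left eigenfunction is the stationary density. Hence, for some $\lambda<1$,

$$\mathbb E|K^kg(z_0)-\mathbb Eg(z_0)|\le C\lambda^k\|g\|_\infty .$$

The chain is thus strongly mixing at a geometric rate. The central limit theorem for bounded sequences with summable mixing coefficients (Ibragimov, 1962) applies to any finite set of coordinates. The bound $T\,\mathbb E(\hat M_l-M_l)^2\le Cl^2e^{-2l^2}$ controls the remaining ones.

(c) For complex parameters near $\vartheta_0$, the kernels have a common square integrable bound. So $K$ is a holomorphic family, and the spectral projection of its isolated simple eigenvalue is holomorphic (Kato, 1966, Chapter VII). At real parameters this projection gives the stationary law. It follows that $\mathbb E_\vartheta\psi_l$ extends holomorphically to a neighborhood that does not depend on $l$, with bound $C^{l+1}$. The weights $e^{-l^2}$ give the claim. ∎

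### 5.2 Consistency

Let $\Theta$ be a compact set of standard systems. It may contain several network sizes and an infinite-dimensional family of responses. Let $\hat\vartheta$ be a measurable minimizer:

$$\hat\vartheta\in\arg\min_{\vartheta\in\Theta}\|\hat M-M(\vartheta)\|. \tag{5.2}$$

**Theorem 5.2 (Consistency).** *Suppose $\vartheta_0\in\Theta$. Almost surely, $\hat n=n_0$ for all large $T$ and, after relabeling,*

$$(\hat\rho,\hat A,\hat\Omega)\to(\rho_0,A_0,\Omega_0),\qquad\max_j\|\hat f_j-f_{0j}\|_\infty\to0 .$$

*Proof.* We have $\|M(\hat\vartheta)-M(\vartheta_0)\|\le2\|\hat M-M(\vartheta_0)\|\to0$. By continuity, every limit point of $\hat\vartheta$ is observationally equivalent to $\vartheta_0$. Compactness and Corollary 4.6 complete the proof. ∎

### 5.3 Asymptotic normality

Now fix $n$ and a known common response. Let $\mathcal O$ be the open set of parameters $(\rho,A,\Omega)$ that define standard systems.

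**Theorem 5.3 (Asymptotic normality).** *The derivative $J$ of $M$ at $\vartheta_0$ is injective for Lebesgue almost every $\vartheta_0\in\mathcal O$. Suppose such a $\vartheta_0$ is interior to a compact, permutation-invariant $\Theta\subset\mathcal O$. Then the relabeling of $\hat\vartheta$ closest to $\vartheta_0$ satisfies*

$$\sqrt T(\hat\vartheta-\vartheta_0)\ \Rightarrow\ N\big(0,\ (J^*J)^{-1}J^*\mathcal SJ(J^*J)^{-1}\big),$$

*where $\mathcal S$ is the covariance operator of the limit in Lemma 5.1(b).*

*Proof.* Suppose the derivative were nowhere injective on some connected component of $\mathcal O$. Near a point of maximal rank, the constant rank theorem would give a curve along which $M$ is constant. This contradicts Corollary 4.6, by which $M$ has finite fibers. So on each component the analytic function $\det(J^*J)$ is not identically zero, and it vanishes only on a null set.

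If $J$ is injective, then $|\vartheta-\vartheta_0|\le C\|M(\vartheta)-M(\vartheta_0)\|$ near $\vartheta_0$. With Theorem 5.2 and Lemma 5.1(b), this gives $\hat\vartheta-\vartheta_0=O_p(T^{-1/2})$. The first-order condition for (5.2) then yields

$$\hat\vartheta-\vartheta_0=(J^*J)^{-1}J^*\big(\hat M-M(\vartheta_0)\big)+o_p(T^{-1/2}),$$

and Lemma 5.1(b) gives the limit. ∎

## 6 Testing for Network Structure

Let $\Theta_0$ be a compact set of systems, describing for instance the absence of interaction or a conjectured graph. The null hypothesis is that the true normal form is, up to relabeling, that of a member of $\Theta_0$. Reject it when

$$\min_{\vartheta\in\Theta_0}\|\hat M-M(\vartheta)\|>T^{-1/4}. \tag{6.1}$$

**Proposition 6.1.** *The rejection probability tends to zero under the null. It tends to one under every other system satisfying Assumptions 2.1–2.3.*

*Proof.* Under the null, the statistic is $O_p(T^{-1/2})$ by Lemma 5.1. Otherwise, Theorem 4.2 places $M(\vartheta_0)$ outside the compact set $M(\Theta_0)$, and the statistic has a positive limit. ∎

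## 7 Conclusion

In a persistent network with saturating responses and Gaussian shocks, the law of one aggregate determines everything upstream of it, apart from labels and units of measurement. Identical units and repeated eigenvalues are no obstacle. Idiosyncratic shocks separate the units, persistence carries that separation forward, and nonlinearity makes it visible in the total. Proposition 4.1 shows that removing any one of the three can destroy identification.

The results have definite limits. The proof uses Gaussian shocks, a common persistence parameter, and exponential saturation. It does not cover upstream units whose shocks are uncorrelated with the aggregate shock, as when a single unit is observed and all shocks are independent. We do not know whether Theorem 4.2 holds in that case.

The inference results concern a fixed network observed for a long time. They give no bounds that are uniform in $n$, and the sample needed for a large network may be very long. How that sample size grows with the network remains open.
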